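# OPAL: The Exact Trade-off Between Stationarity and Lower-Level Error in Decentralized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The DIAMOND algorithm of Qiu et al. drives the time average of the stationarity, lower-level and consensus errors to zero at rate $\tilde O(T^{-2/3})$. We determine how small these errors can be simultaneously, for algorithms that sample near their iterates. Our contributions are: i) a lower bound showing that average stationarity error $\epsilon$ forces a cumulative lower-level error of order $\epsilon^{-1/2}$ per agent, however many samples and messages are used; ii) an algorithm, OPAL (optimally paced lower-level tracking), that matches this bound, including its leading constant when the smoothness constants are large; iii) the consequence that the optimal time average of DIAMOND's metric with $m$ agents is of order $(m/T)^{2/3}$, with an explicit constant for large $m$. The lower bound rests on a determinant inequality that holds for every order in which an algorithm may explore the space.

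## I. Introduction

In decentralized bilevel optimization, $m$ agents on a connected graph $\mathcal G$ share an upper-level variable, and each keeps its own lower-level problem:

$$
\min_x\ l(x)=\frac1m\sum_{i=1}^m f_i(x,y_i^*(x)),\qquad y_i^*(x)=\arg\min_y g_i(x,y). \tag{1}
$$

Here $f_i=\mathbb E f_i(\cdot\,;\xi)$ and $g_i=\mathbb E g_i(\cdot\,;\zeta)$ are accessible through samples. Qiu et al. [1] evaluate the iterates $(x_{i,t},y_{i,t})$, with $\bar x_t=\frac1m\sum_i x_{i,t}$, by

$$
\mathfrak M_t=\|\nabla l(\bar x_t)\|^2+\sum_i\|y_{i,t}-y_i^*(x_{i,t})\|^2+\sum_i\|x_{i,t}-\bar x_t\|^2. \tag{2}
$$

Their main theorem bounds $\frac1T\sum_t\mathbb E\,\mathfrak M_t$ by $\tilde O(T^{-2/3})$ for the single-loop algorithm DIAMOND.

Let $S_T$ and $E_T$ be the expected time averages of the first and second terms of (2). In personalized learning, $y_{i,t}$ is the model that agent $i$ uses while $x$ is being trained. Up to curvature constants, $TE_T$ is then the total excess loss suffered by the agents. If $x$ never moves, this loss is only $O(m\log T)$, so one might hope to keep it small by moving slowly.

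We show that this is impossible: the loss is proportional to the distance travelled, at any speed. Two difficulties arise in proving this.

- *The horizon is unrestricted.* Oracle lower bounds limit what can be learned from few samples. Here the algorithm may take enough samples to learn everything, and we must bound the error it accumulates while learning.
- *The route is unrestricted.* An algorithm may accelerate, jump ahead or return. A sharp constant requires an argument that treats all routes without loss.

Let $\mu$ be the strong convexity modulus and $\Delta$ the initial gap. Let $\sigma^2$ bound the variance of the lower-level gradient noise, and let $\nu$ bound the rate at which this noise changes with $x$. Put

$$
A=m\sigma\nu\Delta/\mu^2 .
$$

Our results, stated precisely in Section V-A, are the following.

- Guaranteeing $S_T\le\epsilon$ requires $TE_T\ge(1-\delta)A/\sqrt{3\epsilon}$ for every horizon $T$, even with free communication. The loss $\delta$ is arbitrarily small when the smoothness constants are large and samples are evaluated close to the current iterate.
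- OPAL attains $(1+\delta)A/\sqrt{3\epsilon}$ on the whole problem class. The optimal trade-off curve is therefore
$$
E_T\sqrt{S_T}\approx\frac{A}{\sqrt3\,T}.
$$
- The minimax time average of (2) is of order $(A/T)^{2/3}$, and approaches $(3A/2T)^{2/3}$ for large $m$. No tuning of DIAMOND improves its exponent, and the constant hidden in its rate must grow at least like $m^{2/3}$.

Section II reviews earlier work, Section III defines the model, and Section IV describes OPAL. Section V contains the theorems and proofs, and Section VI concludes.

## II. Related Work

**1) Momentum-based and decentralized bilevel methods.** Recursive momentum [3] was applied to both levels of a bilevel problem in SUSTAIN [4]. INTERACT [2] and DIAMOND [1] treat (1) under metrics of the form (2). Niu et al. [5] observe that the lower-level variance term in their upper bound does not decrease with $m$. These works give upper bounds. OPAL uses the lower-level recursion of [1], [4]; the new parts are its pacing, its stopping rule and its sharp analysis.

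**2) Oracle lower bounds.** Carmon et al. [6] and Arjevani et al. [7] use randomly rotated chains to bound the number of calls needed for stationarity. In particular, [7] gives $\Omega(\epsilon^{-3/2})$ for one agent under mean-square smoothness. Lu and De Sa [8] split such chains across a network. Bilevel lower bounds appear in [9]–[12], including the tight first-order exponents of [11], [12]. All of these count calls, and none constrains $E_T$ once enough calls are allowed. We borrow the rotated and split chain, and redesign it to have a prescribed slope.

**3) Tracking a moving minimizer.** Upper and lower bounds for tracking under drift are given in [13]–[15]. There the amount of drift per round is part of the problem. In (1), the algorithm chooses the drift and may evaluate one sample at several points. We use the standard link between posterior variances and a log-determinant, as in [16]. That work bounds the determinant from above, whereas we need a sharp bound from below. We know of no earlier lower bound that relates $E_T$ to $S_T$.

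## III. System Model and Problem Formulation

**Definition 1 (Algorithm).** In iteration $t=1,\dots,T$, each agent $i$ chooses an iterate $(x_{i,t},y_{i,t})$ and at most $q$ probe points. These choices are measurable functions of a random seed and of all answers received by all agents in earlier iterations. The agent then draws a fresh sample $(\xi,\zeta)$. At each probe it receives the value and gradient of $f_i(\cdot\,;\xi)$, and the value, gradient and Hessian of $g_i(\cdot\,;\zeta)$. The number $q$ is arbitrary but does not depend on the dimensions.

**Definition 2 (Locality).** An algorithm is *$(r,w)$-local* if the $x$-part of every probe of agent $i$ in iteration $t$ lies within distance $r$ of one of $x_{i,t},\dots,x_{i,t-w+1}$.

Locality says that an agent is scored where it samples. Without such a condition, an algorithm could optimize off the record and report iterates that rarely move. Double-loop and minibatch methods fit the model when each sample counts as an iteration.

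## IV. The OPAL Algorithm

OPAL takes a gradient scale $\rho$, a radius $r$ and small constants $\delta,\alpha$. It also uses the class parameters of Section V-A. Set

$$
K=\Big\lceil\frac{\Delta}{\delta\alpha\rho^2}\Big\rceil,\quad
B=\Big\lceil\frac{\delta\Delta}{\alpha\rho^2}\Big\rceil,\quad
b=\Big\lceil\frac1{\alpha^3\rho}\Big\rceil,\quad
n=\Big\lceil\frac1{\alpha^5\rho}\Big\rceil,\quad
\varsigma=\frac{\alpha\rho}{n}.
$$

All agents hold the same $x$, and we write $z_i=(x,y_i)$. "SGD" means stochastic gradient descent on $g_i(x,\cdot)$ at fixed $x$, with step sizes $1/(\mu t+L)$ for $t=0,1,\dots$.

**Algorithm 1 (one attempt of OPAL).**

1. Set $x=0$ and $y_i=v_i=0$. Run $\lceil n/\alpha^2\rceil$ steps of SGD. Draw a common $\theta$ uniformly from $[0,\rho]$ and a common $J$ uniformly from $\{1,\dots,B\}$.
2. For $k=0,\dots,K-1$, with current points $z_i^k=(x^k,y_i^k)$:
   - (a) Compute $p_i^k$ by (4). Compute $u^k=\frac1m\sum_i p_i^k$ over a shortest-path spanning tree.
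   - (b) If $k$ is the $J$-th index with $\|u^k\|\le\theta$, *park*: freeze $x$ and run SGD from then on.
   - (c) Set $\ell_k=\alpha\max\{\|u^k\|,\rho\}$. If $\ell_k>r$, end the attempt.
   - (d) Move $x$ a distance $\ell_k$ along $-u^k$, or along a fixed direction if $u^k=0$. Do this in $n$ equal steps, applying (3) at each.

Independent attempts are repeated until one parks. The whole run is cut off after $T$ iterations. The algorithm has three components.

**1) Lower-level tracking.** With $\gamma=\nu\varsigma/\sigma$ and $\beta=\varsigma^{1/8}$, each agent performs

$$
y_{t+1}=y_t-\beta v_t,\qquad
v_{t+1}=\nabla_yg(z_{t+1};\zeta)+(1-\gamma)\big(v_t-\nabla_yg(z_t;\zeta)\big). \tag{3}
$$

**2) Hypergradient estimation.** The usual surrogate [17] is

$$
\bar\nabla f_i=\nabla_xf_i-\frac1L\sum_{j\ge0}\nabla^2_{xy}g_i\,\big(I-\nabla^2_{yy}g_i/L\big)^j\,\nabla_yf_i .
$$

Let $\omega=1-\mu/(2L)$. Keep the first $O(\log(1/\rho))$ terms, so that the remainder has norm at most $\rho^2$. Estimate $\nabla_x f_i$ by an average of $b$ samples. Estimate term $j$ by an average of $\lceil b\omega^j\rceil$ independent products, each built from $j+2$ independent samples. This is a multilevel allocation in the sense of [18]. Call the result $\hat G_i$.

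With a fresh batch for each $k$, set $p_i^0=\hat G_i(z_i^0)$ and

$$
p_i^k=\hat G_i(z_i^k)+(1-\rho)\big(p_i^{k-1}-\hat G_i(z_i^{k-1})\big). \tag{4}
$$

Each sample takes one iteration, during which the iterate stays at $z_i^k$.

**3) Pacing and stopping.** Steps have constant length when the estimated gradient is small, as in SPIDER [19], and grow when it is large. The uniformly random threshold produces the factor $\sqrt3$.

## V. Theoretical Performance Analysis

### A. Main Results

**Assumption 1 (Regularity).** For every sample, $\nabla f_i$ is $L$-Lipschitz and $\|\nabla_yf_i\|\le L$. For every sample, $g_i$ is $C^2$ and $\mu$-strongly convex in $y$, and $\nabla_yg_i$, $\nabla^2_{xy}g_i$, $\nabla^2_{yy}g_i$ are $L$-Lipschitz in $(x,y)$.

**Assumption 2 (Noise and initialization).** The variance of $\nabla_xf_i(z;\xi)$ is at most $L^2$. The noise $\mathsf n_i(z)=\nabla_yg_i(z;\zeta)-\nabla_yg_i(z)$ satisfies $\mathbb E\|\mathsf n_i(z)\|^2\le\sigma^2$. Also $l(0)-\inf l\le\Delta$ and $\|y_i^*(0)\|\le L$.

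**Assumption 3 (Rate of change of the noise).** There are $C_{xy},\nu_x,\nu_y\in[0,L]$ with $\nu_x+\nu_yC_{xy}/\mu\le\nu$ such that $\|\nabla^2_{xy}g_i(z)\|\le C_{xy}$ and

$$
\big(\mathbb E\|\mathsf n_i(x,y)-\mathsf n_i(x',y')\|^2\big)^{1/2}\le\nu_x\|x-x'\|+\nu_y\|y-y'\|.
$$

Assumptions 1 and 2 describe the setting of [1], with the secondary constants merged into $L$. Assumption 3 only names a parameter, since it always holds with $\nu=L+L^2/\mu$. Fix $\mu,\sigma,\nu,\Delta>0$, and let $\mathcal P$ be the class of such problems in all finite dimensions.

**Lemma 1 ([17]; also Lemma 1 of [1]).** Under Assumption 1 there is $C=C(\mu,L)$ such that $y_i^*$ and $\nabla l_i$ are $C$-Lipschitz, where $l_i(x)=f_i(x,y_i^*(x))$. Moreover, $\|\bar\nabla f_i(x,y)-\nabla l_i(x)\|\le C\|y-y_i^*(x)\|$.

**Theorem 1 (Lower bound).** For each $\delta\in(0,1)$ there are $L_0,r_0>0$, depending only on $(\delta,\mu,\sigma,\nu)$, with the following property. Let $L\ge L_0$ and $m,w\ge1$, and let $\rho$ be sufficiently small. Then for every $T$ and every $(r_0,w)$-local algorithm, some instance in $\mathcal P$ satisfies

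$$
\frac{S_T}{\rho^2}+c_w\,\frac{2\rho\,TE_T}{3A}\ \ge\ 1-\delta. \tag{5}
$$

Here $c_1=1$, and $c_w=C_\delta w$ for $w\ge2$, where $C_\delta$ depends only on $\delta$. The threshold on $\rho$ does not depend on $T$ or on the algorithm.

**Theorem 2 (Upper bound).** For each $L,\delta,r>0$ there is a constant $C'$, independent of $m$ and $\mathcal G$, with the following property. For all sufficiently small $\rho$ and all $T\ge2$, a suitably tuned OPAL satisfies, on every instance in $\mathcal P$,

$$
S_T\le(1+\delta)\frac{\rho^2}{3}+\frac{C'}{\rho T},\qquad
TE_T\le(1+\delta)\frac A\rho+C'm\log T .
$$

It is $(r,1)$-local, uses two probes and has zero consensus error. Its expected number of communication rounds is at most $C'\operatorname{diam}(\mathcal G)/\rho^2$.

In the next two corollaries, fix $\delta$, take $L$ large and $r>0$ small in terms of $(\delta,\mu,\sigma,\nu)$, and fix any $m$.

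**Corollary 1 (Exact trade-off).** Let $\epsilon$ be sufficiently small. Every $(r,1)$-local algorithm that guarantees $S_T\le\epsilon$ on $\mathcal P$ has

$$
TE_T\ge(1-\delta)\,A/\sqrt{3\epsilon}
$$

on some instance. If $T\epsilon^{3/2}\to\infty$ and $\sqrt\epsilon\log T\to0$ as $\epsilon\to0$, then OPAL guarantees $S_T\le\epsilon$ and $TE_T\le(1+\delta)A/\sqrt{3\epsilon}$.

*Proof.* Apply both theorems with a smaller $\delta$. Take $\rho^2=3\epsilon$ in Theorem 1, and take $\rho^2$ slightly below $3\epsilon$ in Theorem 2. ∎

**Corollary 2 (Minimax value of the metric).** Let $\mathfrak M_T^*$ be the infimum over $(r,1)$-local algorithms of $\sup_{\mathcal P}\frac1T\sum_t\mathbb E\,\mathfrak M_t$. For all large $T$,

$$
1-\delta\ \le\ \mathfrak M_T^*\Big(\frac{2T}{3A}\Big)^{2/3}\ \le\ 1+\delta+\frac{C''}m,
$$

where $C''$ does not depend on $m$.

*Proof.* Take $\rho^3=3A/(2T)$ in both theorems. Then (5) reads $S_T+E_T\ge(1-\delta)\rho^2$. In Theorem 2, applied with $\delta/2$, we have $A/(\rho T)=2\rho^2/3$ and $C'/(\rho T)=2C'\rho^2/(3A)$. The logarithmic term contributes $o(\rho^2)$. ∎

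**Corollary 3 (DIAMOND).** There is an absolute constant $c>0$ such that the following holds for $L$ large, every $m$ and all large $T$. For any step sizes, momentum coefficients, series length and mixing matrix, DIAMOND has $\frac1T\sum_t\mathbb E\,\mathfrak M_t\ge c(A/T)^{2/3}$ on some instance in $\mathcal P$.

*Proof.* The instances constructed for Theorem 1 have $\nabla^2_{yy}g_i(\cdot\,;\zeta)=\mu I$. On them, a DIAMOND iteration needs only two lower-level samples, one for gradients and one for $\nabla^2_{xy}g_i$. Both are evaluated at the current and previous iterates. Listing each iterate twice gives a $(0,3)$-local algorithm with horizon $2T$ and the same averages. Apply (5) with $\delta=1/2$ and $\rho^3=3A/(4c_3T)$. ∎

These results concern time averages, which is what Theorem 1 of [1] bounds. They do not concern a single post-processed output. The factor $m$ in $A$ appears because (2) sums over agents, so the cost per agent is the same for every $m$.

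### B. Proof of the Lower Bound

Auxiliary notation is local to each of the two proofs. Here $C$ denotes absolute constants, and $h$ is small with $1/h$ an integer. Write $\nu x/\sigma=(s,x')\in\mathbb R\times\mathbb R^D$, and call $s$ the *position*. Let $N$ be the largest integer such that $P=Nh$ satisfies

$$
\frac{\rho\sigma}{\nu}\Big(\frac{2P}3+1\Big)\le\Delta. \tag{6}
$$

Thus $P\sim3\nu\Delta/(2\sigma\rho)$ as $\rho\to0$. Steps 1–3 show that sampling throughout an interval costs an amount proportional to its length. Steps 4 and 5 force every agent to do so.

*Step 1) The lower-level problems.* Let $\chi(u)=\int_{-\infty}^u(1-|v|)_+\,dv$. This function rises from 0 to 1 on $[-1,1]$, and $\sum_{j\in\mathbb Z}\chi'(u-j)=1$.

Let $\eta=h^3$. For a function $X$ on the grid $\eta\mathbb Z$, put

$$
\mathcal IX(s)=\sum_{u\in\eta\mathbb Z}X(u)\,\mathsf B\big((s-u)/\eta\big),
$$

where $\mathsf B$ is the centered cubic B-spline. The function $\mathcal IX$ is $C^2$, its value at $s$ uses only grid points with $|u-s|<2\eta$, and $\mathcal I$ preserves affine functions. Its value, first derivative and second derivative are convex combinations of the values, first difference quotients and second difference quotients of $X$, respectively.

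A *basic vector* is an $N(0,I_d/d)$ vector that is replaced by zero if its norm exceeds 2. For each agent, independently, draw basic vectors $\Xi_0,\dots,\Xi_N$ and set

$$
\varphi(u)=\Xi_0+\sum_{j=1}^Nh^2\,\Xi_j\,\chi(u/h-j).
$$

These vectors are part of the instance. A sample $\zeta$ consists of independent basic vectors $Z',Z''$ and $(Z_u)_{u\in\eta\mathbb Z}$. Define

$$
X(u)=\varphi(u)+Z'\cos u+Z''\sin u+h^4Z_u,\qquad
g_i(x,y;\zeta)=\frac\mu2\|y\|^2-\frac{\sigma}{1+h}\langle y,\mathcal IX(s)\rangle .
$$

Basic vectors are symmetric, so $y_i^*(x)=\frac{\sigma}{(1+h)\mu}\mathcal I\varphi(s)$.

The values of $X-\varphi$ have second moment at most $1+h^8$. Its first difference quotients have second moment at most $1+2h^2$. Hence the noise bounds hold with $\nu_x=\nu$ and $\nu_y=0$.

For every sample, the first and second difference quotients of $X$ are bounded by $C$ and $C/h^2$. Also $\|\mathcal I\varphi(0)\|\le C$. The remaining conditions on $g_i$ therefore hold for $L\ge L_0(h,\mu,\sigma,\nu)$. Set $r_0=\eta\sigma/\nu$.

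*Step 2) The information in one iteration.* For $c\in\mathbb R^{N+1}$, let $\varphi_c(u)=c_0+\sum_{j=1}^Nc_j\chi(u/h-j)$. Define the vector $e(s)$ by $\mathcal I\varphi_c(s)=e(s)^\top c$. Then $e_0(s)=1$, and for $j\ge1$,

$$
e_j(s)=0\ \text{ if } s/h\le j-2,\qquad e_j(s)=1\ \text{ if } s/h\ge j+2. \tag{7}
$$

Let $\mathcal N(s)=\{1\le j\le N:|s/h-j|<2\}$. Put $\pi_j(s)=(1-4h)\chi'(s/h-j)+h$ for $j\in\mathcal N(s)$, and $\pi_j(s)=0$ otherwise. Then $\sum_j\pi_j(s)\le1$. Define

$$
Q(s)=e(s)e(s)^\top+h^{-2}\operatorname{diag}\big(0,\pi_1(s),\dots,\pi_N(s)\big),\qquad
Q_0=\operatorname{diag}(1,h^{-4},\dots,h^{-4}).
$$

Let $a=1+5h$ if $w=1$, and $a=Cwh^{-8}$ otherwise. For an agent whose iterates have positions $s_1,\dots,s_T$, put

$$
R_t=e(s_t)^\top\Big(Q_0+a\sum_{t'<t}Q(s_{t'})\Big)^{-1}e(s_t).
$$

**Lemma 2.** Suppose the $f_i$ are independent of the vectors in Step 1, and $d$ is large enough. With probability at least $1-h$, every agent satisfies, at every $t\le T$,

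$$
\|y_{i,t}-y_i^*(x_{i,t})\|^2\ge(1-3h)\,\frac{\sigma^2}{\mu^2}R_t .
$$

*Proof.* A run uses at most $m(N+1)+mT(2+6w)$ basic vectors. Each is truncated with probability $O(1/d)$. It therefore suffices to treat the run with untruncated Gaussians.

We give the algorithm additional data that determine the oracle answers. Each datum is a known linear functional of the coefficients of $\varphi$, plus independent $N(0,I_d/d)$ noise.

Fix a position $s$. Write $\bar\varphi=e(s)^\top c$ and $\|c\|_s^2=\sum_{j\in\mathcal N(s)}c_j^2$. On $|u-s|\le3\eta$, the derivative $\varphi_c'$ is bounded by $Ch^{-1}\|c\|_s$ and is $Ch^{-2}\|c\|_s$-Lipschitz. Since $\mathcal I$ preserves affine functions, Taylor's formula gives

$$
\varphi_c(u)=\bar\varphi\cos(u-s)+\varphi_c'(s)\sin(u-s)+h^4\varrho_u(c),\qquad
|\varrho_u(c)|\le C\big(h^2|\bar\varphi|+\|c\|_s\big), \tag{8}
$$

where $\varrho_u$ is linear.

First let $w=1$, and let $s$ be the current position. The lower-level answers depend only on $X(u)$ at the at most six grid points with $|u-s|<3\eta$. By rotation invariance,

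$$
Z'\cos u+Z''\sin u=\tilde Z'\cos(u-s)+\tilde Z''\sin(u-s)
$$

with independent $N(0,I_d/d)$ vectors $\tilde Z',\tilde Z''$. By (8), it suffices to reveal the functionals $\bar\varphi$, $\varphi_c'(s)$ and $\varrho_u(c)$, with noises $\tilde Z'$, $\tilde Z''$ and $Z_u$. By Jensen's inequality, the sum of their squares is at most

$$
(1+Ch^4)\bar\varphi^2+h^{-2}\sum_j\chi'(s/h-j)c_j^2+C\|c\|_s^2\ \le\ (1+5h)\,c^\top Q(s)c .
$$

For general $w$, reveal $Z'$, $Z''$, and $h^{-4}\varphi(u)+Z_u$ at the grid points within $3\eta$ of the last $w$ positions. By (8), each such position $s$ contributes at most $Ch^{-8}c^\top Q(s)c$ to the sum of squares. Each iterate is involved in at most $w$ iterations.

Now condition on the seed, the $f_i$ and all data revealed before iteration $t$. The likelihood is a product of Gaussian factors, even though the functionals were chosen adaptively. So the $d$ coordinates of an agent's coefficient vector are independent Gaussians. They have a common precision matrix, which is at most $d\,(Q_0+a\sum_{t'<t}Q(s_{t'}))$.

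Hence $\mathcal I\varphi(s_t)$ is conditionally an isotropic Gaussian with total variance at least $R_t$. By the inequalities of Anderson and Chebyshev, its squared distance from any given point is below $(1-h)R_t$ with probability at most $2/(h^2d)$. A union bound and $(1-h)/(1+h)^2\ge1-3h$ finish the proof. ∎

*Step 3) A determinant inequality for all routes.*

**Lemma 3.** Let $s_1,\dots,s_T$ be any real numbers, and let $p_j=\sum_t\pi_j(s_t)$. Suppose $0\le n\le N$ and $p_j\ge h^{-3}$ for $j=1,\dots,n$. Then

$$
a\sum_{t=1}^TR_t\ge(1-5h)hn-3-2\ln N .
$$

*Proof.* Let $\Lambda=Q_0+ah^{-2}\operatorname{diag}(0,p_1,\dots,p_N)$. This matrix contains the diagonal parts of all the $Q(s_t)$, past and future. Therefore

$$
R_t\ge e(s_t)^\top\Big(\Lambda+a\sum_{t'<t}e(s_{t'})e(s_{t'})^\top\Big)^{-1}e(s_t).
$$

By $u\ge\ln(1+u)$ and the matrix determinant lemma, $a\sum_tR_t\ge\ln\mathcal Z$, where

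$$
\mathcal Z=\det\Big(I+a\Lambda^{-1}\sum_te(s_t)e(s_t)^\top\Big)
=\sum_{|\mathcal T|=|\mathcal C|}\frac{a^{|\mathcal T|}\,\big(\det[e_j(s_t)]_{t\in\mathcal T,\,j\in\mathcal C}\big)^2}{\prod_{j\in\mathcal C}\Lambda_{jj}} .
$$

The second equality is the Cauchy–Binet formula. Put $\kappa=(1+h)/h$. Then $\Lambda_{00}=1$, and $\Lambda_{jj}\le a\kappa^2p_j$ for $1\le j\le n$.

Let $\mathcal J_k$ be the set of sequences $1\le j_0<\dots<j_{2k}\le n$ whose consecutive gaps are at least 4. Define

$$
W(\mathbf j)=\frac{p_{j_0}p_{j_2}\cdots p_{j_{2k}}}{p_{j_1}p_{j_3}\cdots p_{j_{2k-1}}},\qquad
W_k=\sum_{\mathbf j\in\mathcal J_k}W(\mathbf j).
$$

Choose $\mathbf j\in\mathcal J_k$ and times $t_0,\dots,t_k$ with $j_{2v}\in\mathcal N(s_{t_v})$. By (7), the minor with these rows and with columns $0,j_1,j_3,\dots,j_{2k-1}$ is triangular with unit diagonal. Give this choice the weight $\prod_v\pi_{j_{2v}}(s_{t_v})$.

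A pair $(\mathcal T,\mathcal C)$ determines the odd-indexed $j$'s. It also determines the $t_v$, because their positions increase with $v$. Since $\sum_j\pi_j(s)\le1$, the choices leading to any one pair have total weight at most 1. Summing over the times gives

$$
\mathcal Z\ge\kappa^{-2k}W_k\qquad\text{for all }k\ge0. \tag{9}
$$

We now eliminate the counts $p_j$. Since $p_j\ge1$, we have $1/W(\mathbf j)\le W(j_1,\dots,j_{2k-1})$ for $k\ge1$. The Cauchy–Schwarz inequality then gives

$$
|\mathcal J_k|^2\le W_k\sum_{\mathbf j\in\mathcal J_k}\frac1{W(\mathbf j)}\le n^2\,W_kW_{k-1}.
$$

Applying (9) to $k$ and to $k-1$ yields $\mathcal Z\ge\kappa^{-2k}|\mathcal J_k|/n$.

Note that $n/(\kappa+4)=hn/(1+5h)$. If this number is below 3, the lemma is trivial. Otherwise let $M=2k+1$ be the largest odd integer not exceeding it. Then

$$
|\mathcal J_k|=\binom{n-6k}{M}\ge\frac{(n-4M)^M}{M!}\ge\frac{(\kappa M)^M}{M!}\ge\frac{\kappa^M\exp(M-1)}{M}.
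$$

Hence $\ln\mathcal Z\ge M-1-2\ln N$. Finally, $M\ge(1-5h)hn-2$. ∎

*Step 4) The upper-level problems.* We build a slope in $s$ that is blocked by $K=P/\lambda$ removable barriers, spaced $\lambda=h^5/(mw)$ apart. Agent $i$ *owns* the indices $k\equiv i\pmod m$.

Fix smooth nonnegative functions with bounded first and second derivatives, as follows.

- $\Psi$ is nondecreasing, equals 0 on $(-\infty,1]$ and equals 1 on $[2,\infty)$.
- $\Phi$ is bounded and nondecreasing, with $\Phi'\ge1$ on $[-2,3]$.
- $\Pi$ is nonincreasing, vanishes on $[-1,\infty)$ and has $\Pi'=-1$ on $(-\infty,-2]$.
- $\psi$ equals 1 on $[-1,0]$ and vanishes outside $(-2,1)$.

Let $G(s)=\big(\sqrt{(1-s_+/P)_+}-h\big)_+$. For $z\in\mathbb R^K$, use the conventions $z_0=3$ and $z_k=0$ for $k>K$. Define

$$
H_k=\psi(s/\lambda-k)\big[\Psi(z_{k-1})\Phi(z_k)+\Psi(z_k)\Phi(z_{k-1})\big],\qquad 1\le k\le K,
$$

$$
\tilde F_i(s,z)=-\int_0^sG+2\lambda\sum_{k\ge1}\chi(s/\lambda-k)\big(1-\Psi(z_k-1)\big)+\tau\sum_{k=1}^K\Pi(z_k)-m\tau\sum_{k\text{ owned by }i}H_k .
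$$

At most three of the $H_k$ are nonzero at any position. We may therefore take $\tau=h\lambda/C\le1$ such that $\tau\sum_kH_k$ and its $s$-derivative are at most $h$ in absolute value. Every term of $\tilde F_i$ is nonincreasing in every $z_k$. Also $|\partial_{z_k}\tilde F_i|\le\tau C_1$ for some $C_1=C_1(h,m,w)$.

Put $\Gamma=C_1\sqrt K+1$ and $R=3\Gamma/h$. Let $\mathcal R$ be a smooth radial 1-Lipschitz map of $\mathbb R^D$ into the ball of radius $3R$. Choose it to be the identity on the ball of radius $2R$, with second derivative at most $C/R$. Let $u_1,\dots,u_K$ be a uniformly random orthonormal family in $\mathbb R^D$. Set

$$
z_k=\frac{\langle u_k,\mathcal R(x')\rangle}\tau,\qquad
F_i=\tilde F_i(s,z)+\Gamma\int_0^{\|x'\|}\Psi(v/R)\,dv,\qquad
f_i(x,y)=\frac{\rho\sigma}{\nu}F_i(s,x').
$$

The $f_i$ are noiseless and do not depend on $y$.

**Lemma 4.** For small $\rho$, the instance lies in $\mathcal P$. If $0\le k\le K$ and $|z_j|<1$ for all $j>k$, then

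$$
\|\nabla l(x)\|^2\ge\rho^2(1-k/K-4h).
$$

*Proof.* The $z$-Hessian of $\tilde F_i$ is tridiagonal with bounded entries. At each position, only a bounded number of terms contribute to derivatives involving $s$. The function $G$ is $1/(2hP)$-Lipschitz. The radial term and the curvature of $\mathcal R$ add at most $C\Gamma/R$ to the Hessian.

So $\nabla F_i$ has a Lipschitz constant depending only on $(h,m,w)$, and $\nabla f_i$ is $L_0$-Lipschitz for small $\rho$. The average $F=\frac1m\sum_iF_i$ satisfies $F(0)\le0$ and $F\ge-2P/3-1$. By (6), the initial gap is at most $\Delta$.

Since $\|\nabla l\|=\rho\|\nabla F\|$, it suffices to show $\|\nabla F\|\ge G(k\lambda)-h$ for $k<K$. If $\|x'\|\ge2R$, the radial derivative is at least $\Gamma-C_1\sqrt K=1$. Assume from now on that $\|x'\|<2R$.

If $s\le0$, then $\partial_sF\le-G(0)+h$. Otherwise $s\in((j-1)\lambda,j\lambda]$ for some $j\ge1$, and only barriers $j-1$ and $j$ contribute to $\partial_sF$. There are three cases.

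- If $z_{j-1},z_j\le2$, then $j\ge2$ and both barriers are fully present. Hence $\partial_sF\ge2-1-h$.
- If $z_{j-1},z_j\ge3$, then $j\le k$ and both barriers are absent. Hence $\partial_sF\le-G(k\lambda)+h$.
- Otherwise the larger of the two exceeds 2 and the smaller, $z_{j'}$, is below 3. Then $j\le k+1\le K$ and $j'\ge1$. Either $H_j$ or $\Pi(z_{j'})$ contributes at most $-1$ to the derivative of $F$ along $u_{j'}$. The radial term contributes at most $3\tau\Gamma/R\le h$, and all other contributions are nonpositive.

Each case gives the required bound. ∎

*Step 5) Every agent must sample along the route.* Define a counter by $k_1=0$. Set $k_{t+1}=k_t+1$ if $k_t<K$ and, in iteration $t$, the owner of $k_t+1$ has a probe whose position is within $2\lambda$ of $(k_t+1)\lambda$. Otherwise set $k_{t+1}=k_t$.

**Lemma 5.** For $D$ large enough, with probability at least $1-h$ the following holds for every $t\le T$: the point $\bar x_t$ and all probes of iteration $t$ satisfy $|z_j|<1$ for all $j>k_t$. In addition, every agent always has $p_j\ge h^{-3}$ for $1\le j\le Nk_{T+1}/K$.

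*Proof.* Near a point with $|z_j|<1$ for all $j>k_t$, the only term that can depend on these $z_j$ is $H_{k_t+1}$. It affects an answer only if the counter increases.

Consider the modified run that answers iteration $t$ with $z_j$ replaced by 0 for all $j>k_{t+1}$. It agrees with the true run until the stated condition first fails. In the modified run, condition on the history before iteration $t$ and on $u_1,\dots,u_{k_t}$. Each remaining $u_j$ is then uniform on the unit sphere of the orthogonal complement.

By Chebyshev's inequality, a given point has $|z_j|\ge1$ with probability at most $9R^2/(\tau^2(D-K))$. A union bound over $KT(mq+1)$ events proves the first claim.

For the second claim, each agent owns $wh^{-4}$ indices $k$ with $k\lambda\in((j-1)h,jh]$. The counter passed these indices in distinct iterations. In each of those iterations, one of the agent's last $w$ iterates had a position $s$ within $2\lambda+\eta<h$ of $k\lambda$, and so $\pi_j(s)\ge h$. At least $h^{-4}$ distinct iterates arise in this way. ∎

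*Step 6) Proof of Theorem 1.* Let $\vartheta=k_{T+1}/K$. The events of Lemmas 2 and 5 both hold with probability at least $1-2h$. On their intersection, Lemma 4 gives

$$
\frac1{\rho^2T}\sum_t\|\nabla l(\bar x_t)\|^2\ge1-\vartheta-4h .
$$

Apply Lemmas 2 and 3 to each agent, with $n=\lfloor\vartheta N\rfloor$. As $\rho\to0$, we have $m\sigma^2P/\mu^2\sim3A/(2\rho)$ and $\ln N=o(P)$. So for small $\rho$,

$$
\frac{2a\rho}{3A}\sum_{t,i}\|y_{i,t}-y_i^*(x_{i,t})\|^2\ge\vartheta-Ch .
$$

Add the two inequalities, so that $\vartheta$ cancels, and take expectations over the run and the random instance. Some fixed instance then satisfies

$$
\frac{S_T}{\rho^2}+a\,\frac{2\rho\,TE_T}{3A}\ge1-Ch .
$$

For $w=1$, divide by $a=1+5h$. Choosing $h$ small in terms of $\delta$ gives (5). ∎

### C. Proof of the Upper Bound

Here $C$ depends only on $(\mu,\sigma,\nu,\Delta,L)$. We fix $\delta\le1/6$, take $\alpha$ small in terms of $\delta$, $r$ and these parameters, and then let $\rho\to0$. We prove the bounds with $1+O(\delta)$ in place of $1+\delta$, which suffices.

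At fixed $x$, the mean squared error $a_t$ of SGD satisfies $(\mu t+L)^2a_{t+1}\le(\mu t+L-\mu)^2a_t+\sigma^2$. Therefore

$$
a_t\le C(1+a_0)/(t+1). \tag{10}
$$

*Step 1) The cost of moving.*

**Lemma 6.** Run (3) from $v_0=0$. Suppose each $x_{t+1}$ is chosen before the sample used for $v_{t+1}$ is drawn, and $\|x_{t+1}-x_t\|\ge\varsigma$. For a bounded stopping time $\tau$, put

$$
Q=\mathbb E\sum_{t<\tau}\|x_{t+1}-x_t\|^2,\qquad
\iota=\mathbb E\|\nabla_yg(z_0)\|^2,\qquad
\mathcal Q=2\nu^2Q+\iota+\gamma\sigma^2 .
$$

Then, as $\varsigma\to0$, uniformly over $\mathcal P$,

$$
\mathbb E\sum_{t\le\tau}\|y_t-y^*(x_t)\|^2\le(1+o(1))\frac{\mathcal Q}{2\gamma\mu^2}. \tag{11}
$$

If $\tau$ is deterministic, the same sum restricted to multiples of $n$ is at most $C\mathcal Q\,\big((n\gamma)^{-1}+\beta^{-2}\big)$.

*Proof.* We may assume $\mathcal Q<\infty$. Let $e_t=v_t-\nabla_yg(z_t)$. Then

$$
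e_{t+1}=(1-\gamma)e_t+\phi_t,\qquad \phi_t=\mathsf n(z_{t+1})-(1-\gamma)\mathsf n(z_t),
$$

and $\phi_t$ is conditionally centered. Define

$$
\mathcal E=\mathbb E\sum_{t\le\tau}\|e_t\|^2,\qquad
\mathcal V=\mathbb E\sum_{t\le\tau}\|v_t\|^2,\qquad
\mathcal W=\iota+\mathbb E\sum_{t<\tau}\|\phi_t\|^2 .
$$

These are finite because $\tau$ is bounded. Summing the recursion for $e_t$ gives

$$
\gamma(2-\gamma)\,\mathcal E\le\mathcal W. \tag{12}
$$

Next, use the identity

$$
\|\phi_t\|^2=(1-\gamma)\|\mathsf n(z_{t+1})-\mathsf n(z_t)\|^2+\gamma\|\mathsf n(z_{t+1})\|^2-\gamma(1-\gamma)\|\mathsf n(z_t)\|^2 .
$$

The conditional expectations of the last two terms telescope to at most $\gamma\sigma^2+\gamma^2\sigma^2\tau$. Also $\gamma^2\sigma^2\,\mathbb E\tau=\nu^2\varsigma^2\,\mathbb E\tau\le\nu^2Q$. By Assumption 3 and Minkowski's inequality,

$$
\mathcal W\le\iota+\big(\nu_x\sqrt Q+\nu_y\beta\sqrt{\mathcal V}\big)^2+\nu^2Q+\gamma\sigma^2. \tag{13}
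$$

Integrating second derivatives along the segment from $z_t$ to $z_{t+1}$ gives

$$
v_{t+1}=(I-\beta H_t)v_t+M_t(x_{t+1}-x_t)-\gamma e_t+\phi_t .
$$

Here $\mu I\preceq H_t\preceq LI$ and $\|M_t\|\le C_{xy}$, and both matrices are determined before the sample is drawn. Square, apply $((1-\beta\mu)u+u')^2\le(1-\beta\mu)u^2+u'^2/(\beta\mu)$, and sum. This yields

$$
\beta\mu\mathcal V\le\frac{\big(C_{xy}\sqrt Q+\gamma\sqrt{\mathcal E}\big)^2}{\beta\mu}+\mathcal W .
$$

With (12), it follows that $\beta\sqrt{\mathcal V}\le C_{xy}\sqrt Q/\mu+o(1)\sqrt{\mathcal W}$. Substituting into (13) gives $\mathcal W\le(1+o(1))\mathcal Q$. Hence

$$
\mathcal E\le(1+o(1))\frac{\mathcal Q}{2\gamma},\qquad \mathcal V\le\frac{C\mathcal Q}{\beta^2}=o\Big(\frac{\mathcal Q}\gamma\Big).
$$

Now (11) follows from $\mu\|y_t-y^*(x_t)\|\le\|e_t\|+\|v_t\|$.

For the last claim, note that $\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2+\mathbb E\|\phi_t\|^2$. Averaging over the $n$ times before each multiple of $n$ gives $\sum_k\mathbb E\|e_{kn}\|^2\le\mathcal E/n+\mathcal W$. The corresponding sum for $v$ is at most $\mathcal V$. ∎

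*Step 2) The free run.* The *free run* is an attempt that executes all $K$ passes of line 2, never parking or ending early. It is independent of $(\theta,J)$. For this run, let $\varepsilon_k=\|u^k-\nabla l(x^k)\|$ and define

$$
\Lambda=\sum_{k<K}\mathbb E\ell_k^2,\qquad
\mathcal D=\sum_{k<K}\mathbb E\,\ell_k\|u^k\|,\qquad
Y=\max_i\sum_{k\le K}\mathbb E\|y_i^k-y_i^*(x^k)\|^2 .
$$

All second moments are finite, by induction on $k$.

**Lemma 7.** We have $Y\le C\alpha^4\Lambda$, $\ \sum_k\mathbb E\varepsilon_k^2\le\Lambda\le6\alpha\Delta/\delta$, and $\mathcal D\le(1+\delta)\Delta$.

*Proof.* First, $\Lambda\ge K\alpha^2\rho^2\ge\alpha\Delta$. In Lemma 6 we have $Q=\Lambda/n$, and (10) gives $\iota\le C\alpha^2/n$. So $\mathcal Q\le C\Lambda/n$. Since $n\gamma=\nu\alpha\rho/\sigma$ and $\beta^{-2}=o(1/\rho)$, we obtain $Y\le C\Lambda/(n\alpha\rho)\le C\alpha^4\Lambda$.

A sampled term of index $j$ in $\hat G_i$ has norm at most $C\omega^j$ and Lipschitz constant at most $C(j+1)\omega^j$. Summing variances over $j$ shows that $\hat G_i(z)$ has variance at most $C/b$. Likewise, $\hat G_i(z)-\hat G_i(z')$ has variance at most $C\|z-z'\|^2/b$. One batch uses at most $Cb$ samples.

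The deviation of $p_i^k$ from the truncated series at $z_i^k$ obeys the same recursion as $e_t$, with $\rho$ in place of $\gamma$. Its summed second moment is therefore at most

$$
\frac{C}{b\rho}\Big(1+K\rho^2+\sum_k\mathbb E\|z_i^{k+1}-z_i^k\|^2\Big).
$$

By Lemma 1, the last sum is at most $C(\Lambda+Y)$. Using Lemma 1 again, together with $1+K\rho^2\le C\Lambda/\alpha^2$, we get

$$
\sum_k\mathbb E\varepsilon_k^2\le C\alpha\Lambda+CY+CK\rho^4\le\Lambda .
$$

Smoothness gives $l(x^{k+1})\le l(x^k)-\ell_k\|u^k\|+\ell_k\varepsilon_k+C\ell_k^2$. Summing and applying the Cauchy–Schwarz inequality gives $\mathcal D\le\Delta+C\Lambda$.

Finally, $\ell_k^2\le\alpha^2\rho^2+\alpha\ell_k\|u^k\|$, so $\Lambda\le2\alpha\Delta/\delta+\alpha\mathcal D$. For small $\alpha$, the last two bounds imply the remaining claims. ∎

*Step 3) The random threshold.* Let $k^*$ be the index at which rule (b) would park the free run, and let $k^*=K$ if there is none. Fewer than $B$ indices $k<k^*$ have $\|u^k\|\le\theta$, and each of them has $\ell_k=\alpha\rho$. For the other indices, conditionally on the free run,

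$$
\Pr(\theta<\|u^k\|)\,\ell_k^2=\min\{1,\|u^k\|/\rho\}\,\ell_k^2=\alpha\ell_k\|u^k\| .
$$

It follows that

$$
\mathbb E\sum_{k<k^*}\ell_k^2\le B\alpha^2\rho^2+\alpha\mathcal D\le(1+3\delta)\alpha\Delta. \tag{14}
$$

If the attempt fails to park, the sum in (14) is at least $\min\{\alpha\Delta/\delta,\,r^2\}$. For small $\alpha$, Markov's inequality bounds the probability of failure by $2\delta$.

Given $\theta$ and the free run, each $k<K$ equals $k^*$ with probability at most $1/B$. Since $\|u^{k^*}\|\le\theta$ when $k^*<K$, Lemma 7 gives

$$
\Big(\mathbb E\big[\|\nabla l(x^{k^*})\|^2;\,k^*<K\big]\Big)^{1/2}
\le\frac\rho{\sqrt3}+\sqrt{\frac\Lambda B}\le(1+\delta)\frac\rho{\sqrt3}. \tag{15}
$$

*Step 4) Proof of Theorem 2.* Consider one agent during one attempt, before parking. Apply (11) with $\tau=nk^*$. By (14), $Q/\varsigma\le(1+3\delta)\Delta/\rho$. The lower-level error accumulated in line 2(d) is thus at most

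$$
(1+o(1))\Big((1+3\delta)\frac{\sigma\nu\Delta}{\mu^2\rho}+\frac{C\alpha}\rho+C\Big).
$$

Line 2(a) adds at most $CbY\le C\alpha\Lambda/\rho$. By (10), line 1 adds $O(\log(1/\rho))$. For small $\alpha$, the total is $(1+O(\delta))A/(m\rho)$.

Over the same period, the expected sum of $\|\nabla l\|^2$ is at most

$$
\frac{Cn}{\alpha^2}+C(n+b)\sum_k\mathbb E\big(\|u^k\|^2+\varepsilon_k^2+\ell_k^2\big)\le\frac{C}{\alpha^7\rho}.
$$

Here we used $\|\nabla l(0)\|^2\le C\Delta$, $\|u^k\|\le\ell_k/\alpha$ and $\Lambda\le1$.

Attempts are independent, and their expected number is at most $1/(1-2\delta)$. Summing over attempts multiplies both totals by at most this factor. Conditioning on success multiplies the square of (15), and the bound $Y$ on the lower-level error at parking, by at most the same factor.

After parking, each iteration therefore has expected stationarity error at most $(1+O(\delta))\rho^2/3$. By (10), each agent accumulates at most $C\log T$ further lower-level error. Cutting the run off at $T$ only removes nonnegative terms, so both bounds of Theorem 2 follow.

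Rule (c) keeps every probe within distance $r$ of the current $x$. An attempt needs one broadcast and at most $K$ exact averages, each taking at most $2\operatorname{diam}(\mathcal G)$ rounds. This proves the remaining claims. ∎

## VI. Conclusion

For algorithms that sample near their current iterates, average stationarity error $\epsilon$ costs a cumulative lower-level error of $\sigma\nu\Delta/(\mu^2\sqrt{3\epsilon})$ per agent in the worst case, to leading order. Additional samples and communication do not reduce this cost. The lower-level recursion of DIAMOND attains it once the upper-level steps are paced and stopped as in OPAL.

The constant is sharp as a supremum over the smoothness bound $L$, with $m$ fixed and the dimensions unrestricted. Three questions remain open: i) the exact constant for a fixed Lipschitz constant of $\nabla^2_{xy}g_i$; ii) the exact constant when one sample may be evaluated at distant past iterates; and iii) the trade-off when $m$ grows quickly with $1/\epsilon$.
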